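# Exact county-level bounds for whole-county districting in Florida and Tennessee

Claude

*Autonomous unpublished manuscript*

## Abstract

Shahmizad and Buchanan determined how many counties can be kept whole in 139 of 140 US districting instances. They left Florida's congressional optimum between 56 and 57. For Tennessee's state house, they reached 16 on the state's own splitting score without a matching bound. We find both optima in the model where district lines may be drawn freely within counties and may separate any two residents. Florida can keep 57 counties whole, even at ±0.25% deviation, and every such plan at ±0.5% splits Charlotte County. Tennessee's minimum score at 10% total deviation is 14. The impossibility results also hold for plans built from census blocks, but we have not converted the two constructions into block assignments. Both optimality proofs list disjoint regions that each need a split. We show that such proofs can fail in general: on grid states with $n$ counties and ±5% deviation, an optimality proof by Benders cuts can require more than $1.997^n$ of the $2^n$ possible cuts for large $n$.

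**Keywords:** Political districting, whole counties, county preservation, optimality certificates, combinatorial Benders decomposition

## 1 Introduction

How much room for improvement remains in the best known county-preserving maps? Shahmizad and Buchanan [1] showed that usually there is none. Their method finds sets of counties that cannot all be whole, splits as few counties as will hit every set, and searches for a plan that splits nothing else.

Two cases remained open. For Florida's 28 congressional districts, they found a plan with 56 whole counties and proved an upper bound of 57. The second case is the Tennessee house map litigated in *Wygant v. Lee*. Tennessee counts a split county only if it shares a district with another county. The enacted map scores 30, the expert maps reported in [1] score 24 at best, and the map of [1] scores 16.

**Our contributions.** We prove three results. The first two concern the 2020 populations and county borders listed in this paper.

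1. *Florida.* With freely drawn lines, the maximum at ±0.5% deviation is 57 whole counties. Every plan attaining 57, with or without census blocks, splits Charlotte County and keeps its larger neighbor Lee County whole.
2. *Tennessee.* Every contiguous house plan with total deviation at most 10% scores at least 14, wherever the population window is placed. With freely drawn lines, 14 is attained.
3. *Worst case.* There are grid states in which about $(1-\varepsilon)n/2$ of the $n$ counties must be split at deviation $\pm\varepsilon$. Disjoint regions certify at most two split counties there, and any $t$ Benders cuts certify at most $2+\log_2 t$.

Our constructions specify how many people each district takes from each county. They do not assign census blocks, so the block-level optima remain open in $\{56,57\}$ and $\{14,15,16\}$. They do show that no argument from county populations and borders alone can improve the bounds 57 and 14. All proofs can be checked by hand.

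**Outline.** Section 2 fixes the model and reviews earlier work. Section 3 turns county-level sketches into plans. Sections 4 and 5 treat Florida and Tennessee. Section 6 gives the worst-case construction, and Section 7 concludes.

## 2 Background

### 2.1 Terminology and Notation

Let $C$ be the set of counties, and let $p(\cdot)$ denote population. Two counties are adjacent in the county graph $G_C$ when their common border has positive length. We idealize each county as a polygonal region with connected interior, with waters included and exclaves ignored. Its residents occupy arbitrary distinct interior points.

A *plan* divides the state into $k$ polygonal districts with connected interiors and populations in $[L,U]$, with no resident on a district line. A *block plan* is a plan whose districts are unions of census blocks. A county is *whole* if it lies in one district, and *split* otherwise.

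A set $I\subseteq C$ is *infeasible* if no plan keeps all of it whole. It yields the *Benders cut* $\sum_{c\in I}w_c\le |I|-1$, where the binary variable $w_c$ indicates that $c$ is whole. For a family $\mathcal F$ of infeasible sets, let $\tau(\mathcal F)$ be the smallest number of counties that hit all its members. The main problem of [1] returns the upper bound $|C|-\tau(\mathcal F)$.

**Data.** We had neither the instance files of [1] nor machine access to the census files, so the populations and borders below have not been checked against them. The populations sum exactly to the official 2020 totals, 21,538,187 for Florida and 6,910,840 for Tennessee. The theorems are statements about the data as listed.

### 2.2 Literature Review

The closest work is [1], which builds on combinatorial Benders cuts [2]. Several of our simpler arguments are instances or variants of its vicinity and articulation inequalities. Florida's upper bound of 57 is also due to [1], where it rests on a computer-verified ad hoc inequality. We have not seen that inequality, and it may coincide with Lemma 3. We give a hand proof because we need an explicit region, valid for freely drawn lines.

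Carter et al. [3] related county splitting to county clusters. Drawing a county-level sketch first and detailing it afterward is the approach of [4].

In implicit hitting set algorithms for MaxSAT, cardinality constraints are known to force exponentially many cuts [5, 6]. Section 6 borrows that counting argument. What is new there is a planar districting instance that behaves like a cardinality constraint at any fixed positive tolerance.

## 3 From Sketches to Plans

**Definition 1** A *path sketch* is a list of $k$ paths in $G_C$, with a positive integer *share* at each vertex of each path, such that:

1. the shares of each county sum to its population;
2. the shares along each path sum to a number in $[L,U]$;
3. each county is an internal vertex of at most one path.

One-vertex paths are allowed. The next lemma uses a folklore thickening argument.

**Lemma 1** *For any locations of the residents, a path sketch is realized by a plan whose districts have the given shares. A county lying on only one path is whole in this plan.*

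*Proof* For each edge of each path, choose a *port* in the interior of a border segment between its two counties. Choose all ports distinct.

Fix a county $c$ that lies on several paths, and allot its residents to them according to their shares. Designate one of these paths as *main*, choosing the one with $c$ as an internal vertex if it exists. Every other path has at most one port on the boundary of $c$.

For each other path, draw a polygonal tree in $c$ through its residents and its port, if any. The tree must avoid all other trees and residents, and may touch the boundary only at that port. The trees can be drawn one arc at a time. Indeed, removing finitely many points and disjoint trees, each touching the boundary at most once, leaves the interior of $c$ connected.

Thicken the trees slightly into disjoint discs, each meeting the boundary in at most one short arc around its port. Give each disc to its path, and give the rest of $c$ to the main path. This remainder is connected and contains a neighborhood in $c$ of each of the main path's ports.

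Consecutive pieces of a path now share a segment around their common port, so every district is contiguous. □

The pieces could themselves serve as blocks. Hence no inequality that is valid for every subdivision of the counties into blocks can exclude a path sketch.

## 4 Florida's Congressional Districts

Here $|C|=67$ and $k=28$. At ±0.5% deviation, $L=765{,}375$ and $U=773{,}067$.

**Theorem 2** *For the Florida data below, with freely drawn lines, the maximum number of whole counties at ±0.5% deviation is 57. It is attained within ±0.25%. Every plan, and hence every block plan, with 57 whole counties at ±0.5% splits Charlotte and keeps Lee, Hendry, and Collier whole.*

### 4.1 A Plan with 57 Whole Counties

Each row of Table 1 is a path in $G_C$. Bold entries are shares of split counties, and the other entries are full county populations.

**Table 1:** A path sketch for Florida.

| Path | Total |
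|---|---|
| Escambia 321,905 + Santa Rosa 188,000 + Okaloosa 211,668 + **Walton 46,782** | 768,355 |
| **Walton 28,523** + Holmes 19,653 + Jackson 47,319 + Washington 25,318 + Bay 175,216 + Calhoun 13,648 + Gulf 14,192 + Franklin 12,451 + Liberty 7,974 + Gadsden 43,826 + Leon 292,198 + Wakulla 33,764 + Jefferson 14,510 + Madison 17,968 + Taylor 21,796 | 768,356 |
| St. Johns 273,425 + **Duval 496,151** | 769,576 |
| **Duval 499,416** + Nassau 90,352 + Baker 28,259 + Union 16,147 + Columbia 69,698 + Hamilton 14,004 + Suwannee 43,474 + Lafayette 8,226 | 769,576 |
| Bradford 28,303 + Clay 218,245 + Putnam 73,321 + Marion 375,908 + **Lake 75,363** | 771,140 |
| Alachua 278,468 + Gilchrist 17,864 + Dixie 16,759 + Levy 42,915 + Citrus 153,843 + Sumter 129,752 + **Lake 131,539** | 771,140 |
| Flagler 115,378 + Volusia 553,543 + **Lake 102,219** | 771,140 |
| Polk 725,046 + **Lake 46,094** | 771,140 |
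| **Lake 28,741** + **Orange 742,400** | 771,141 |
| Seminole 470,856 + **Orange 300,284** | 771,140 |
| Osceola 388,656 + **Orange 382,484** | 771,140 |
| Indian River 159,788 + Brevard 606,612 + **Orange 4,740** | 771,140 |
| Hernando 194,515 + Pasco 561,891 + **Pinellas 11,919** | 768,325 |
| **Pinellas 178,863** + **Hillsborough 589,462** | 768,325 |
| **Hillsborough 101,975** + Manatee 399,710 + Hardee 25,327 + Highlands 101,235 + DeSoto 33,976 + **Charlotte 106,102** | 768,325 |
| Lee 760,822 + **Charlotte 7,503** | 768,325 |
| Sarasota 434,006 + **Charlotte 73,242** + Glades 12,126 + Hendry 39,619 + **Palm Beach 209,332** | 768,325 |
| Okeechobee 39,644 + St. Lucie 329,226 + Martin 158,431 + **Palm Beach 241,024** | 768,325 |
| **Palm Beach 273,510** + **Broward 494,815** | 768,325 |
| **Broward 681,235** + **Miami-Dade 87,090** | 768,325 |
| Monroe 82,874 + Collier 375,752 + **Miami-Dade 309,699** | 768,325 |
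| One district inside each of **Pinellas**, **Hillsborough**, **Palm Beach**, **Broward** | 768,325 each |
| Three districts inside **Miami-Dade** | 768,326 each |

The bold shares sum to the populations of the ten split counties: Miami-Dade 2,701,767; Broward 1,944,375; Palm Beach 1,492,191; Hillsborough 1,459,762; Orange 1,429,908; Duval 995,567; Pinellas 959,107; Lake 383,956; Charlotte 186,847; and Walton 75,305.

Only one bold entry is internal to its path, so Lemma 1 gives a plan with 57 whole counties. Every total is within 0.25% of the ideal population and at least 1,926 people away from both $L$ and $U$.

### 4.2 Ten Disjoint Infeasible Sets

Walton and Jefferson are articulation vertices of $G_C$, each cutting off the counties to its west. We also use the following borders. Each county before a colon has all its borders listed, and each border appears once. Contacts at a single point, such as Lee–Glades and Volusia–Orange, do not count.

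*North.* Jefferson: Leon, Wakulla, Madison, Taylor. Madison: Taylor, Lafayette, Suwannee, Hamilton. Taylor: Lafayette, Dixie. Hamilton: Suwannee, Columbia. Suwannee: Lafayette, Gilchrist, Columbia. Lafayette: Dixie, Gilchrist. Dixie: Gilchrist, Levy. Gilchrist: Columbia, Alachua, Levy. Columbia: Baker, Union, Alachua. Union: Baker, Bradford, Alachua. Baker: Nassau, Duval, Clay, Bradford. Nassau: Duval. Duval: Clay, St. Johns. Clay: St. Johns, Putnam, Bradford. St. Johns: Putnam, Flagler. Bradford: Putnam, Alachua. Alachua: Putnam, Marion, Levy. Levy: Marion, Citrus. Putnam: Flagler, Volusia, Marion. Flagler: Volusia. Volusia: Marion, Lake, Seminole, Brevard. Marion: Lake, Sumter, Citrus. Citrus: Sumter, Hernando.

*South.* Pinellas: Pasco, Hillsborough. Hillsborough: Pasco, Polk, Manatee. Manatee: Hardee, DeSoto, Sarasota. Hardee: Polk, Highlands, DeSoto. Sarasota: DeSoto, Charlotte. DeSoto: Highlands, Charlotte. Highlands: Polk, Okeechobee, Glades. Charlotte: Glades, Lee. Glades: Okeechobee, Hendry. Okeechobee: Osceola, Indian River, St. Lucie, Martin. St. Lucie: Indian River, Martin. Martin: Palm Beach. Lee: Hendry, Collier. Hendry: Palm Beach, Broward, Collier. All further borders of Palm Beach, Broward, Collier, Miami-Dade, and Monroe are among these five.

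Nine infeasible sets are immediate.

- Seven counties have population above $U$, and each is infeasible by itself.
- Walton is infeasible by itself. The 721,573 people to its west cannot fill a district. If Walton were whole, they would all join its district, giving at least $796{,}878>U$.
- The set $A=\{\text{Lee, Charlotte, Hendry, Collier}\}$ is infeasible. Lee has fewer than $L$ people, and Lee with any whole neighbor has at least $800{,}441>U$.

For the tenth set, define:

- $Q$ = {Baker, Union, Columbia, Alachua, Levy, Gilchrist, Dixie, Lafayette, Suwannee, Hamilton, Madison, Taylor}, with $p(Q)=575{,}578$;
- $E$ = {Duval, Nassau, Clay, St. Johns}, with $p(E)=1{,}577{,}589$;
- $N=Q\,\cup$ {Jefferson, Bradford, Clay, St. Johns, Putnam, Flagler, Volusia, Marion, Citrus, Hernando, Sumter, Lake, Seminole, Brevard}.

**Lemma 3** *The set $N$ is infeasible.*

*Proof* Suppose that all of $N$ is whole. Let $J$, $V$, and $B$ be the districts of Jefferson, Volusia, and Baker.

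*Jefferson's district.* The 1,482,437 people west of Jefferson number more than $U$ and fewer than $2L$. So exactly one district lies there, and the remaining people belong to $J$. Counting Jefferson itself, $J$ has between 723,880 and 731,572 people so far. It therefore has between 33,803 and 49,187 people east of Jefferson.

This eastern part contains Madison or Taylor, so it has no room for Columbia, Alachua, or Levy. It is thus confined to the last seven counties listed in $Q$.

*Volusia's district.* Marion, Lake, Seminole, Brevard, and St. Johns are each too large to join Volusia. Volusia and Flagler total $668{,}921<L$, so $V$ contains Putnam. Now Clay and Alachua are too large as well. Volusia, Flagler, and Putnam total $742{,}242<L$, so $V$ contains Bradford.

Suppose that $V$ contains Baker. Then every other district meeting $E\cup\{\text{Flagler}\}$ lies inside that set. There are at most two such districts, since its population is $1{,}692{,}967<3L$. So at most three districts cover $E$, Flagler, Volusia, Putnam, and Bradford. These counties total $2{,}348{,}134>3U$, a contradiction. Hence $B\ne V$.

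Suppose that $V$ omits Flagler. To reach $L$, it must continue from Bradford through Union to Columbia. Then $E\cup\{\text{Flagler, Baker}\}$ is disjoint from $V$ and borders only $V$, so it is a union of districts. But its population, 1,721,226, is strictly between $2U$ and $3L$.

Thus $V$ contains Volusia, Flagler, Putnam, and Bradford. These total 770,545, and no neighboring county can be added.

*Baker's district.* Every district other than $B$ that meets $E$ lies inside $E$. Since $2U<p(E)<3L$, there are exactly two of them, and $B$ takes between 31,455 and 46,839 people from $E$. The part $B'=B\setminus E$ is connected and satisfies

$$718{,}536\le p(B')\le 741{,}612. \tag{1}$$

Since $p(Q)$ is smaller, $B'$ leaves $Q$. It must cross Alachua–Marion, Levy–Marion, or Levy–Citrus. So must any district other than $J$ and $B$ that meets $Q$. There is therefore at most one such district $F$. If it exists, one of $B,F$ contains Alachua and Marion, and the other contains Levy and Citrus.

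In the first case, $F$ does not exist. Then $B'$ contains $Q\setminus J$, which has between 526,391 and 541,775 people. By (1), it has between 176,761 and 215,221 people outside $Q$. Marion is too large for this range, Citrus alone is too small, and Citrus with Sumter or Hernando is too large.

In the second case, $F$ contains Alachua and Marion, which total 654,376. Neither Sumter nor Lake fits, so $F$ needs at least 110,999 further people from $Q$. District $B$ joins Baker to Levy, so it contains Columbia and one of Gilchrist and Dixie. The counties of $Q$ other than Baker, Columbia, Alachua, and Levy hold 156,238 people. After $J$ and $B$ take their parts, at most

$$156{,}238-33{,}803-16{,}759=105{,}676$$

remain for $F$, which is too few.

In the third case, $B'$ contains Baker, Alachua, and Marion, which total 682,635. By (1) it omits Columbia, so it contains Union, reaching 698,782. The only available neighbor that fits (1) is Gilchrist, which brings the total to 716,646. This is still too small, and Suwannee does not fit. So $B'$ also contains Dixie or Lafayette.

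Columbia lies in neither $B$ nor $J$, so it lies in $F$. To join Levy to Columbia, $F$ must use Dixie. Then Lafayette belongs to $B$, and $F$ must continue through Taylor and Madison. This leaves $J$ nothing east of Jefferson, a contradiction. □

These ten infeasible sets are disjoint, so at most 57 counties are whole.

### 4.3 Charlotte Must Be Split

**Lemma 4** *In every plan with 57 whole counties, Charlotte is the only split county of $A$.*

*Proof* Such a plan splits exactly one county from each of the ten sets, and no other county. Suppose that Charlotte is whole. Let $M$ and $S$ be the districts of Manatee and Sarasota. Any two of Manatee, Sarasota, Pasco, and Polk exceed $U$, so these four lie in different districts.

Hillsborough and Pinellas together hold 2,418,869 people and border only Pasco, Polk, and Manatee. The districts of these three counties can absorb at most $3U-1{,}686{,}647=632{,}554$ of them. More than $2U$ people remain, so three districts lie inside the pair. Thus $M$ takes at most $2{,}418{,}869-3L=122{,}744$ people from the pair. The rest of $M$, denoted $M'$, is connected and has at least 642,631 people.

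To grow beyond Manatee and Hardee, $M'$ must contain DeSoto or both Hardee and Highlands. If $M$ also contained Charlotte, then $S$ would be confined to Sarasota and DeSoto, which are too small. So $M$ omits Charlotte.

Manatee, Hardee, and DeSoto total only 459,013. Hence $M'$ contains Highlands and at least one of Hardee and DeSoto. With Manatee, these account for at least 526,272 people, leaving no room for St. Lucie or Osceola. District $S$ contains Charlotte, since it would otherwise be confined to Sarasota, DeSoto, and Hardee.

Manatee, Hardee, DeSoto, Highlands, Glades, and Okeechobee total only 612,018, so $M'$ leaves this set. It crosses Glades–Hendry, Okeechobee–Martin, or Okeechobee–Indian River.

In the first case, $M$ crosses Glades–Hendry. Sarasota, Charlotte, DeSoto, and Hardee total $680{,}156<L$, so $S$ meets Lee. It cannot contain all of Lee, so Lee is split, and Hendry and Collier are whole. Since Lee has fewer than $L$ people, every district meeting it contains Charlotte, Hendry, or Collier. So at most three districts cover Lee, Collier, Sarasota, Charlotte, Hendry, Glades, and the 526,272 people counted above. The total is $2{,}335{,}444>3U$, a contradiction.

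For the other cases, let $R$ consist of Sarasota, Charlotte, Lee, Hendry, Collier, Monroe, Miami-Dade, Broward, and Palm Beach. Then $p(R)=8{,}018{,}253$.

In the second case, $M$ contains Okeechobee and Martin. It has at least 724,347 people outside $R$, and so at most 48,720 inside. The other districts meeting $R$ are confined to $R\cup\{\text{Glades, DeSoto}\}$. Their total population is between 7,969,533 and 8,064,355. This is strictly between $10U$ and $11L$, a contradiction.

In the remaining case, neither of the above holds, and $M$ contains Okeechobee and Indian River. Then $M$ is disjoint from $R'=R\cup\{\text{Martin, St. Lucie}\}$. The districts meeting $R'$ are confined to $R'\cup\{\text{Glades, DeSoto}\}$. Their total population is between 8,505,910 and 8,552,012. This is strictly between $11U=8{,}503{,}737$ and $12L$, a contradiction. □

This completes the proof of Theorem 2.

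**Remark 1** The algorithm of [1] breaks ties in favor of splitting populous counties, so it prefers Lee and Collier to Charlotte. By Lemma 4, neither choice can yield 57 whole counties. This may explain why the instance remained unsolved.

## 5 Case Study for Tennessee's State House

Call a county *crossed* if it is split and some district meeting it extends outside it. These are the "TN Split Counties" of [1]. The *total deviation* of a plan is the difference between its largest and smallest district populations, divided by the ideal population. Here $k=99$.

**Theorem 5** *For the Tennessee data below, every plan, and hence every block plan, with total deviation at most 10% has at least 14 crossed counties. With freely drawn lines, there is a plan with 14 crossed counties and total deviation below 9.9%.*

*Proof* We begin with the construction. Divide eight counties internally, each into districts that differ by at most one person:

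- Shelby (929,744) into 13, Davidson (715,884) into 10, and Knox (478,971) into 7;
- Hamilton (366,207) and Rutherford (341,486) into 5 each;
- Montgomery (220,069) into 3;
- Blount (135,280) and Washington (133,001) into 2 each.

Table 2 gives the other 52 districts, with the conventions of Table 1.

**Table 2:** A path sketch for the rest of Tennessee.

| Path | Total |
|---|---|
| Johnson 17,948 + **Sullivan 54,349** | 72,297 |
| Carter 56,356 + **Sullivan 15,941** | 72,297 |
| Hawkins 56,721 + **Sullivan 15,576** | 72,297 |
| One district inside **Sullivan** | 72,297 |
| Unicoi 17,928 + **Greene 50,400** | 68,328 |
| Hamblen 64,499 + **Greene 3,829** | 68,328 |
| **Greene 15,923** + Cocke 35,999 + **Sevier 16,406** | 68,328 |
| Jefferson 54,683 + **Sevier 13,645** | 68,328 |
| One district inside **Sevier** | 68,329 |
| Claiborne 32,043 + Campbell 39,272 | 71,315 |
| Hancock 6,662 + Grainger 23,527 + Union 19,802 + **Anderson 17,193** | 67,184 |
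| Roane 53,404 + **Anderson 13,780** | 67,184 |
| Morgan 21,035 + **Anderson 46,150** | 67,185 |
| Loudon 54,886 + **Monroe 15,258** | 70,144 |
| **Monroe 30,992** + Polk 17,544 + **Bradley 21,608** | 70,144 |
| McMinn 53,276 + **Bradley 16,868** | 70,144 |
| One district inside **Bradley** | 70,144 |
| Meigs 12,758 + Rhea 32,870 + Bledsoe 14,913 + Van Buren 6,168 | 66,709 |
| Scott 21,850 + Fentress 18,489 + Pickett 5,001 + Overton 22,511 | 67,851 |
| Cannon 14,506 + Warren 40,953 + Grundy 13,529 | 68,988 |
| Bedford 50,237 + Moore 6,461 + **Franklin 10,643** | 67,341 |
| Coffee 57,889 + **Franklin 9,452** | 67,341 |
| Sequatchie 15,826 + Marion 28,837 + **Franklin 22,679** | 67,342 |
| Cumberland 61,145 + **Putnam 6,453** | 67,598 |
| White 27,351 + **Putnam 40,247** | 67,598 |
| **Wilson 12,541** + Smith 19,904 + DeKalb 20,080 + **Putnam 15,073** | 67,598 |
| **Putnam 18,081** + Jackson 11,617 + Clay 7,581 + Macon 25,216 + **Sumner 5,103** | 67,598 |
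| Trousdale 11,615 + **Sumner 55,982** | 67,597 |
| Two districts inside each of **Sumner**, **Wilson** | 67,598 each |
| Robertson 72,803 | 72,803 |
| Lincoln 35,319 + Marshall 34,318 | 69,637 |
| Cheatham 41,072 + **Williamson 27,550** | 68,622 |
| Dickson 54,315 + **Williamson 14,307** | 68,622 |
| Three districts inside **Williamson** | 68,623 each |
| Lawrence 44,159 + Lewis 12,582 + **Maury 14,254** | 70,995 |
| Hickman 24,925 + **Maury 46,070** | 70,995 |
| Giles 30,346 + **Maury 40,650** | 70,996 |
| Hardin 26,831 + Wayne 16,232 + Perry 8,366 + Humphreys 18,990 | 70,419 |
| Benton 15,864 + Henry 32,199 + Stewart 13,657 + Houston 8,283 | 70,003 |
| Carroll 28,440 + Henderson 27,842 + Decatur 11,435 | 67,717 |
| Lake 7,005 + Obion 30,787 + Weakley 32,902 | 70,694 |
| Fayette 41,990 + Hardeman 25,462 | 67,452 |
| Gibson 50,429 + **Madison 19,679** | 70,108 |
| Haywood 17,864 + **Madison 52,244** | 70,108 |
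| McNairy 25,866 + Chester 17,341 + **Madison 26,900** | 70,107 |
| Tipton 60,970 + **Lauderdale 7,442** | 68,412 |
| Crockett 13,911 + Dyer 36,801 + **Lauderdale 17,701** | 68,413 |

The bold shares sum to the populations of 14 counties: Williamson 247,726; Sumner 196,281; Sullivan 158,163; Wilson 147,737; Bradley 108,620; Maury 100,974; Madison 98,823; Sevier 98,380; Putnam 79,854; Anderson 77,123; Greene 70,152; Monroe 46,250; Franklin 42,774; and Lauderdale 25,143.

No bold entry is internal to its path, so Lemma 1 gives a plan in which exactly these counties are crossed. Its populations range from 66,500 to 73,357, a total deviation below 9.83%.

For the lower bound, take any plan with total deviation at most 10%. Let $\ell$ and $u$ be its smallest and largest district populations. The ideal is about 69,806.46, so

$$u-\ell\le 6{,}980,\qquad \ell\ge 62{,}827,\qquad u\le 76{,}786.$$

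We use two observations, both immediate from the definition of a crossed county.

(a) If $ju<p(c)<(j+1)\ell$ for an integer $j\ge1$, then $c$ is crossed, since it is neither whole nor a union of districts.

(b) A district that meets several counties contains every uncrossed county that it meets.

By (a), Bradley, Maury, Madison, Sevier, Putnam, and Anderson are crossed ($j=1$). So are Sullivan ($j=2$) and Williamson ($j=3$). This gives eight crossed counties.

Next, consider the four regions in Table 3. Each consists of a core and all its neighbors. They are disjoint from one another and from those eight counties.

**Table 3:** Four regions in Tennessee.

| Core | Core population | Neighbors of the core | First core county plus smallest neighbor |
|---|---|---|---|
| Tipton | 60,970 | Shelby, Fayette, Haywood, Lauderdale | 78,834 |
| Loudon | 54,886 | Knox, Blount, Monroe, McMinn, Roane | 101,136 |
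| Bedford, Moore | 56,698 | Rutherford, Marshall, Lincoln, Franklin, Coffee | 84,555 |
| Hamblen | 64,499 | Hawkins, Greene, Cocke, Jefferson, Grainger | 88,026 |

Suppose that a core has fewer than $\ell$ people. A district meeting its first county must then meet a neighbor of the core. If no county of the region is crossed, then by (b) this district contains both counties. The last column shows that its population exceeds $u$, a contradiction. The first three regions therefore each contain a crossed county, bringing the count to eleven.

If $\ell\le65{,}427$, then $u\le72{,}407$. By (a), Robertson, Wilson, and Montgomery are crossed, with $j=1,2,3$ respectively. This gives fourteen.

If $\ell>65{,}427$, then Hamblen's region contains a crossed county, and Sumner is crossed by (a) with $j=2$. When $\ell\le66{,}500$, we have $2u\le146{,}960$, so Wilson is crossed. When $\ell\ge66{,}501$, we have $2\ell>133{,}001$, so Washington is crossed. Either way there are fourteen. □

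**Remark 2** The enacted map divides the same eight counties internally. Its population window contains $[66{,}500,\,73{,}357]$, because it divides Washington in two and Montgomery in three. We may therefore use its 47 districts in those counties. The result obeys the frozen urban districts and the population window under which [1] obtained 16. It has 73 whole counties, one fewer than that map.

**Remark 3** Our plan does not retain the enacted majority-Black district in Haywood, Hardeman, and Madison, and we make no claim about Voting Rights Act compliance. Retaining that district makes Hardeman crossed. Hardeman is not used in the lower-bound proof, so the bound then rises to 15, against the 17 achieved in [1]. Since [1] was written, the Tennessee Supreme Court has rejected the challenge to the house map [7].

## 6 Worst-Case Strength of the Benders Cuts

Like most of the certificates in [1], our two certificates are short lists of disjoint regions. We now show that short certificates need not exist, even if the infeasible sets may overlap and are chosen in the best possible way.

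**Theorem 6** *Let $0<\varepsilon<1$, and let $n$ be large enough that $k=\lfloor(1+\varepsilon)n/2\rfloor+1\le n-2$. There is a rectangular grid with one person per cell and $n$ connected counties such that, for $k$ districts at deviation $\pm\varepsilon$, the minimum number of split counties is $n-k$. Every nonempty family $\mathcal F$ of infeasible sets satisfies the following.*

1. *No three members of $\mathcal F$ are pairwise disjoint.*
2. *We have $\tau(\mathcal F)\le 2+\log_2|\mathcal F|$.*
3. *If $\tau(\mathcal F)=n-k$, then $|\mathcal F|\ge\binom{n-1}{k+1}$.*

*This holds whether or not districts must be unions of cells.*

*Proof* Take a grid with $nk$ columns and $h+k$ rows. Cut the top $h$ rows into $n$ rectangles of width $k$. The first $n-1$ rectangles are the *ordinary* counties. The last rectangle and the bottom strip of $k$ rows form one more county $z$.

The ideal population is $n(h+k)$. Since $2k>(1+\varepsilon)n$, we can choose $h$ so large that

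$$2kh>U,\qquad L\le nh,\qquad nh+nk^2\le U.$$

By the first inequality, no district contains two whole counties. So at most $k$ counties are whole.

We claim that any set $W$ of $k$ ordinary counties can be kept whole. Call a column *free* if its top $h$ cells are outside the counties of $W$. There are $k(n-k)$ free columns.

Order all columns cyclically. By averaging, some county of $W$ is immediately followed by at least $n-k$ free columns. Form a part from that county's $k$ columns and the next $n-k$ columns. Delete this part and repeat. We obtain $k$ parts of $n$ columns each. Each part was a cyclic interval when deleted, so no two parts interleave.

Now return to the left-to-right order. The *span* of a part is the interval from its first column to its last. Number the parts $1,\dots,k$ by nondecreasing span length. If a column of part $j$ lies in the span of another part $i$, then all of part $j$ lies strictly inside that span, and so $j<i$.

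Number the strip's rows from the top. Give district $j$:

- the top $h$ cells of each of its columns;
- the cells in strip rows $1,\dots,j$ of each of its columns;
- the cells of strip row $j$ across its span.

Each district is connected. The horizontal segment of district $i$ could meet a vertical segment of another district $j$ only if $i<j$ and a column of part $j$ lay in the span of part $i$. We have just excluded this, so the districts are disjoint.

Attach the remaining cells one at a time to adjacent districts. Every district then has between $nh$ and $nh+nk^2$ people. This proves the claim, and shows that the minimum number of split counties is $n-k$.

By the claim, an infeasible set avoiding $z$ contains at least $k+1$ ordinary counties, which is more than half of them. Any two such sets intersect, as do any two sets containing $z$. This proves statement 1.

For statement 2, pick $z$ first. By averaging, some ordinary county hits more than half of the sets not yet hit. Repeating this at most $1+\log_2|\mathcal F|$ times hits every set.

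For statement 3, suppose that a set $W$ of $k+1$ ordinary counties is missing from $\mathcal F$. Its proper subsets are not infeasible, so $W$ contains no member of $\mathcal F$. Its complement then hits every member, giving $\tau(\mathcal F)\le n-k-1$. □

By Stirling's formula, the bound in statement 3 is $2^{(H((1+\varepsilon)/2)-o(1))n}$, where $H$ is the binary entropy function. At ±5% deviation it exceeds $1.997^n$ for large $n$, while there are only $2^n$ county sets in all.

**Example 1** Take Florida's county count and tolerance, $n=67$ and $\varepsilon=0.005$. Then $k=34$, and 33 counties of the grid state must be split. Disjoint regions certify at most two of them. A proof of optimality needs $\binom{66}{35}>6\times10^{18}$ Benders cuts. ■

**Remark 4** The obstacle is the form of the cuts. The single inequality $\sum_{c\in C}w_c\le k$ settles these instances. This suggests adding inequalities that demand several splits from one region, much as abstract cores do in MaxSAT [6].

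## 7 Conclusion

With freely drawn lines, the Florida map of [1] can be improved by exactly one whole county, and its Tennessee score of 16 by exactly two. No further county-level inequality can tighten either bound. In the worst case, however, optimality proofs by Benders cuts must be exponentially long.

It remains to realize Tables 1 and 2 with census blocks. They have the form of input that the detail step of [1, 4] expects, and a successful run on Table 1 would settle the last of the 140 instances in [1].
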